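# A Short Proof of Linear Convergence for Stochastic Conjugate Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Wang and Peng on Acc-Prox-CG-SARAH and its restarted variant: the expected squared gradient mapping converges linearly to a ball around zero. We obtain the stated rate and radii for the last iterate, which is the point the algorithms return. The proof rests on one descent inequality and one almost monotone quantity, both built from the Fenchel–Young gap of the regularizer. It also closes two gaps in the original argument and removes an unspecified constant from the radius.

## 1 Introduction

Consider the composite problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=f(w)+\varphi(w)\Big\},\qquad f=\frac1n\sum_{i=1}^nf_i,$$

with smooth, possibly nonconvex $f_i$ and a proper closed convex $\varphi$. Wang and Peng (2023) [1] proposed two stochastic conjugate gradient methods for this problem. We reprove their main result, the linear convergence theorem [1, Theorem 2].

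### 1.1 Stochastic First-Order Methods

Both methods use the SARAH estimator of Nguyen et al. (2017) [2] and the averaged proximal step of Pham et al. (2020) [3]. We take the martingale treatment of the estimation error from [2]. Our descent inequality is the one in [3], except that we keep the slack in the subgradient inequality.

Shamir and Zhang (2013) [4] and Zamani and Glineur (2023) [5] showed how convexity turns bounds on averages into bounds on the last iterate. Our Lemma 3 is a dual version of that idea. For the relaxed proximal point method with fixed parameters, the residual itself is monotone (see B. Wang et al., 2024 [6, Lemma 3.2]), but here the steps vary and are perturbed. Weights accumulated backwards in time, like ours, also appear in Liu and Hu (2026) [7]. Our inequality (4.2) is a variant of one by Carlier (2023) [8]. The quantity we track is a normalized gap between $\varphi$ and its Moreau envelope, as in Karimi et al. (2016) [9].

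### 1.2 Stochastic Conjugate Gradient (SCG) Methods

Al-Baali (1985) [10] controlled Fletcher–Reeves directions by an induction on the Wolfe curvature condition. Jin et al. (2017) [11] deduced that stochastic conjugate directions decay geometrically, and [1] adapts their estimate. We use the same induction, in a form that allows any initial direction.

### 1.3 Motivation

The only earlier argument we know is the one in [1]. It imports two moment identities for SARAH and a direction estimate, unrolls a recursion in closed form, and introduces an unspecified constant $\tau$. It also has two gaps.

First, Appendix C of [1] bounds an average over the inner iterates and then treats the output as uniformly sampled, whereas the algorithms return the last iterate. Second, the proof of [1, Theorem 2] iterates an inequality with the gradient mapping on its left and $\nabla f$ on its right. These differ when $\varphi\ne0$.

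Our contributions are as follows.

- (a) We prove the theorem with its original constants, treating both algorithms at once. Beyond elementary facts about smooth and convex functions, we use only the variance of a sample mean.
- (b) We run the outer recursion on the larger of the squared initial gradient and squared initial direction. This closes the second gap and allows $\tau=0$.
- (c) We obtain the averaged estimate in a few lines from two short lemmas. A third lemma reaches the last iterate and closes the first gap.

## 2 Preliminaries

### 2.1 SARAH Estimators and Conjugate Directions

We omit the epoch index $s$ when it is fixed. In an epoch of length $m$, set $v_0=\nabla f(w_0)$ and

$$v_k=v_{k-1}+\frac1b\sum_{i\in\mathcal B_k}\big(\nabla f_i(w_k)-\nabla f_i(w_{k-1})\big),\qquad 1\le k\le m.\tag{2.1}$$

The batch $\mathcal B_k$ is a uniform $b$-element subset of $\{1,\dots,n\}$, drawn independently of the past once $w_k$ is known. The conjugate directions are

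$$d_k=-v_k+p_k,\qquad p_k=\beta_kd_{k-1},\qquad |\beta_k|\le\frac{\|v_k\|^2}{\|v_{k-1}\|^2},\qquad 1\le k<m.\tag{2.2}$$

We put $p_0=0$ and write $e_k=v_k-\nabla f(w_k)$ for the estimation error.

### 2.2 Fundamental Assumptions

The assumptions are those of [1], whose $\hat\beta$ we call $q$.

**Assumption 1.** For all $w,w'$, $\ \frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2$. In particular, $f$ is $L$-smooth.

**Assumption 2.** There is $q\in(0,1)$ such that $\|v_{k+1}\|^2\le q\|v_k\|^2$ in every epoch. In particular, $|\beta_k|\le q$.

**Assumption 3** (Algorithm 1 only)**.** In every epoch, $\mathbb E\|e_k\|^2\le\sigma^2$.

Let $w_\star$ minimize $P$. We take the initial point $\widetilde w_0$ in $\operatorname{dom}\varphi$, since otherwise the radii below are infinite.

## 3 Algorithms

Epoch $s\ge1$ of either method runs as follows.

1. Set $w_0=\widetilde w_{s-1}$.
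2. In **Algorithm 1** (Acc-Prox-CG-SARAH), set $d_0=-v_0$ if $s=1$ and $d_0=-v_m^{(s-1)}$ otherwise. In **Algorithm 2** (Acc-Prox-CG-SARAH-RS), always set $d_0=-v_0$.
3. For $k=0,\dots,m-1$, using (2.1), (2.2) and a step size $t_k$, set
$$u_k=\operatorname{prox}_{t_k\varphi}(w_k+t_kd_k)-w_k,\qquad w_{k+1}=w_k+\gamma u_k.\tag{3.1}$$
4. Return $\widetilde w_s=w_m$.

Here $0<\gamma\le1$ and $0<\eta_1\le t_k\le\eta_2$, which includes the case $t_k\in\{\eta_1,\eta_2\}$ written in [1]. As in that analysis, the line search enters only through the hypothesis that the run satisfies

$$|\langle v_{k+1},d_k\rangle|\le-c_2\langle v_k,d_k\rangle,\qquad\text{where }0<c_2<1\text{ and }\frac{1+c_2}{1-c_2}\le\alpha.\tag{3.2}$$

With $\kappa=1+2\eta_2^2$, the condition of [1] on $b$ and $\gamma$ reads

$$2\kappa\,\frac{n-b}{b(n-1)}L^2\gamma^2m\le A:=\frac2{\eta_2}-L\gamma-3.\tag{3.3}$$

It forces $A\ge0$. Hence $\eta_2\le\frac23$ and $\lambda:=\frac32\eta_2\le1$.

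## 4 Convergence Analysis

The hypotheses of Sections 2 and 3 are in force throughout. The constants of [1] are

$$\xi=\frac{2\kappa\alpha q^2}{(m+1)\eta_1^2(1-q)^2(1+q)},\qquad \delta_s=\frac{(1-q)^2(1+q)}{\gamma\alpha\kappa q^2}\,\mathbb E[P(\widetilde w_s)-P(w_\star)],$$

and, for Algorithm 1,

$$C=\Big(\frac{1-q}{\alpha}\,\tau+\frac{(1-q)^2(1+q)}{2\alpha q^2}\Big)\sigma^2.$$

We allow any $\tau\ge0$. For Algorithm 2 we set $C=0$.

### 4.1 Optimality Conditions

Take any $\eta\in[\eta_1,\eta_2]$, possibly depending on the run. The gradient mapping and the Fenchel–Young gap are

$$\begin{aligned}\mathcal G_\eta(w)&=\tfrac1\eta\big(w-\operatorname{prox}_{\eta\varphi}(w-\eta\nabla f(w))\big),\\ \varepsilon(w,g)&=\varphi(w)-\langle g,w\rangle+\sup_x\{\langle g,x\rangle-\varphi(x)\}\ \ge0.\end{aligned}\tag{4.1}$$

For $w\in\operatorname{dom}\varphi$ and every $g$, they are related by

$$\eta_1^2\|\mathcal G_\eta(w)\|^2\le2\eta_1\,\varepsilon(w,g)+\eta_1^2\|g+\nabla f(w)\|^2.\tag{4.2}$$

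To see this, put $G=\mathcal G_\eta(w)$ and take $x=w-\eta G$ in (4.1). Since $G-\nabla f(w)\in\partial\varphi(x)$,

$$\varepsilon(w,g)\ge\eta\langle G-\nabla f(w)-g,\,G\rangle\ge\tfrac\eta2\big(\|G\|^2-\|g+\nabla f(w)\|^2\big).$$

### 4.2 A Lemma on Directions and Errors

The outer recursion will be run on

$$a_s=\mathbb E\max\big\{\|\nabla f(\widetilde w_s)\|^2,\ \|d_0^{(s+1)}\|^2\big\},\qquad a_0=\|\nabla f(\widetilde w_0)\|^2.$$

Fix an epoch $s$ and put

$$\nu_k=\alpha q^ka_{s-1},\qquad B=\frac{\nu_2}{(1-q)(1-q^2)},\qquad Q=m\,\mathbb E\|e_m\|^2.$$

Thus $\sum_{k\ge2}\nu_k=(1-q^2)B$.

**Lemma 1.** *For $k\le m$ we have $\mathbb E\|v_k\|^2\le\nu_k$ and $\mathbb E\|e_k\|^2\le Q/m$. For $k<m$ we have $\mathbb E\|d_k\|^2\le\nu_k+\mathbb E\|p_k\|^2\le\nu_k/(1-q)$. Moreover,*

$$\sum_{k<m}\mathbb E\|p_k\|^2\le B,\qquad 2\kappa Q\le A\sum_{k<m}\mathbb E\|u_k\|^2.$$

*Proof.* See Appendix A.

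### 4.3 Analysis of the Inner Loops

For the analysis only, append one exact step (3.1) with $d_m=-\nabla f(w_m)$ and $t_m=\eta$, so that $u_m=-\eta\,\mathcal G_\eta(w_m)$. For $0\le k\le m$, define

$$g_k=d_k-\frac{u_k}{t_k}\in\partial\varphi(w_k+u_k),\qquad \varepsilon_k=\varepsilon(w_k,g_k),\qquad z_k=\nabla f(w_k)+d_k,$$

$$D_k=\frac2\gamma\big(P(w_k)-P(w_{k+1})\big)-A\|u_k\|^2.$$

Here $z_k$ is the deviation from steepest descent, and $D_k$ is the decrease left after paying for the variance. We have $z_m=0$ and $z_k=p_k-e_k$ for $0<k<m$, so Lemma 1 gives

$$\sum_{k=1}^m\mathbb E\|z_k\|^2\le2(Q+B).\tag{4.3}$$

Also $z_0=0$, except in Algorithm 1 with $s>1$, where $z_0=-e_m^{(s-1)}$. Substituting the constants and using Assumption 3 in that case, we find

$$\begin{aligned}\Gamma:=\tfrac2\gamma\mathbb E[P(w_0)-P(w_\star)]+\kappa\,\mathbb E\|z_0\|^2&\le(m+1)\eta_1^2\,\xi(\delta_{s-1}+C),\\ 2\kappa B&=(m+1)\eta_1^2\,\xi a_{s-1}.\end{aligned}\tag{4.4}$$

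**Lemma 2.** *For $0\le k\le m$,*

$$D_k\ge2\varepsilon_k+3\|u_k\|^2-2\langle z_k,u_k\rangle\ge-\tfrac13\|z_k\|^2,\tag{4.5}$$

$$D_k\ge\eta_1\big(2\varepsilon_k+\lambda\|g_k\|^2\big)-\tfrac23\big(\|z_k-\lambda d_k\|^2+\lambda^2\|d_k\|^2\big).\tag{4.6}$$

*Furthermore,*

$$\mathbb E\big[D_0+\kappa\|z_0\|^2\big]+\sum_{k=1}^m\mathbb ED_k\le\Gamma-2\kappa Q,\tag{4.7}$$

*and the first term on the left is nonnegative.*

*Proof.* See Appendix B.

The next lemma bounds the last gradient mapping by the positive term of (4.6) at any earlier step. It holds on every run and uses only the convexity of $\varphi$.

**Lemma 3.** *For $0\le k<m$,*

$$\eta_1^2\|\mathcal G_\eta(w_m)\|^2\le\eta_1\big(2\varepsilon_k+\lambda\|g_k\|^2\big)+\sum_{j=k+1}^m\frac{3\eta_2^2\,\|d_j\|^2}{2(m-j)+1}.$$

*Proof.* See Appendix C.

Adding these inequalities gives the estimate for one epoch.

**Theorem 1.** *Let $\xi<1$ and $s\ge1$. If $m\ge2$, then*

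$$\max\big\{a_s,\ \mathbb E\|\mathcal G_\eta(\widetilde w_s)\|^2\big\}\le\xi\,(a_{s-1}+\delta_{s-1}+C).\tag{4.8}$$

*If $m=1$, the same holds with $a_s$ and $a_{s-1}$ replaced by $0$.*

*Proof.* See Appendix D.

**Further Discussion on the Averaged Estimate.** The average studied in Appendix C of [1] needs neither Lemma 3 nor $\xi<1$. Since $g_k+\nabla f(w_k)=z_k-u_k/t_k$, inequalities (4.2) and (4.5) give

$$\eta_1^2\|\mathcal G_\eta(w_k)\|^2\le2\varepsilon_k+2\|u_k\|^2+2\eta_2^2\|z_k\|^2\le D_k+\kappa\|z_k\|^2.$$

By (4.3), (4.4) and (4.7), the average $\frac1{m+1}\sum_{k=0}^m\mathbb E\|\mathcal G_\eta(w_k)\|^2$ is therefore at most the right side of (4.8). We make no last-iterate claim for $\xi\ge1$, a range that the main theorem excludes.

### 4.4 Linear Convergence

**Theorem 2** (Theorem 2 of [1])**.** *Suppose that Assumptions 1 and 2, (3.2) and (3.3) hold, together with Assumption 3 for Algorithm 1. Let $\xi<1$ and $s\ge1$, and put*

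$$\delta=\max_{0\le r<s}\delta_r,\qquad \Delta=\frac{\xi(\delta+C)}{1-\xi}.$$

*Then both algorithms satisfy*

$$\mathbb E\|\mathcal G_\eta(\widetilde w_s)\|^2-\Delta\le\xi^s\big(\|\nabla f(\widetilde w_0)\|^2-\Delta\big).$$

*For Algorithm 2, where $C=0$, the radius is $\bar\Delta=\xi\delta/(1-\xi)$.*

*Proof.* Since $\xi(\delta+C)=(1-\xi)\Delta$, Theorem 1 gives

$$\max\big\{a_r,\ \mathbb E\|\mathcal G_\eta(\widetilde w_r)\|^2\big\}-\Delta\le\xi(a_{r-1}-\Delta),\qquad1\le r\le s,$$

where every $a_r$ is read as $0$ if $m=1$. Iterate, and use $a_0\le\|\nabla f(\widetilde w_0)\|^2$. ∎

## 5 Conclusions

The theorem of Wang and Peng holds for the last iterate with the stated constants, and even with $\tau=0$. Uniqueness of the minimizer is not needed. The strong hypothesis is Assumption 2. It makes the directions decay geometrically, so that each epoch is a perturbed proximal point method for $\varphi$.

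## References

[1] J. Wang, Z. Peng. Stochastic conjugate frameworks for nonconvex and nonsmooth optimization. arXiv:2310.13251 (2023).

[2] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML (2017).

[3] N. H. Pham, L. M. Nguyen, D. T. Phan, Q. Tran-Dinh. ProxSARAH: An efficient algorithmic framework for stochastic composite nonconvex optimization. J. Mach. Learn. Res. 21(110), 1–48 (2020).

[4] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML (2013).

[5] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023).

[6] B. Wang, S. Ma, J. Yang, D. Zhou. Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum. arXiv:2410.08890 (2024).

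[7] K. Liu, J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026).

[8] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. 33 (2023).

[9] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD (2016).

[10] M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. 5, 121–124 (1985).

[11] X.-B. Jin, X.-Y. Zhang, K. Huang, G.-G. Geng. Stochastic conjugate gradient algorithm with variance reduction. arXiv:1710.09979 (2017).

## Appendix

### A. Proof of Lemma 1

Write $a=a_{s-1}$. Assumption 2 gives $\mathbb E\|v_k\|^2\le q^ka\le\nu_k$, and (3.2) gives $|\langle v_k,p_k\rangle|\le qc_2|\langle v_{k-1},d_{k-1}\rangle|$. Starting from $\mathbb E|\langle v_0,d_0\rangle|\le a$, induction with $d_k=p_k-v_k$ yields

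$$\mathbb E|\langle v_k,p_k\rangle|\le\frac{c_2q^ka}{1-c_2},\qquad \mathbb E|\langle v_k,d_k\rangle|\le\frac{q^ka}{1-c_2}.$$

Expanding $\|p_k-v_k\|^2$ gives $\mathbb E\|d_k\|^2\le\nu_k+\mathbb E\|p_k\|^2$, which is also true for $k=0$. Hence

$$\mathbb E\|p_{k+1}\|^2\le q^2\big(\nu_k+\mathbb E\|p_k\|^2\big).$$

Induction on this inequality gives the bound $\nu_k/(1-q)$, and summing it gives the bound $B$.

Given the past, $e_{k+1}-e_k$ is the error of a sample mean of $b$ of the $n$ vectors $\nabla f_i(w_{k+1})-\nabla f_i(w_k)$, drawn without replacement. It has mean zero, and its variance is $\frac{n-b}{b(n-1)}$ times the population variance. The latter is at most $L^2\gamma^2\|u_k\|^2$ by Assumption 1. Since $e_0=0$,

$$\mathbb E\|e_k\|^2\le\mathbb E\|e_m\|^2\le\frac{n-b}{b(n-1)}L^2\gamma^2\sum_{j<m}\mathbb E\|u_j\|^2.$$

Now apply (3.3). ∎

### B. Proof of Lemma 2

The supremum defining $\varepsilon_k$ is attained at $w_k+u_k$. By convexity,

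$$\varphi(w_{k+1})-\varphi(w_k)\le\gamma\big(\varphi(w_k+u_k)-\varphi(w_k)\big)=\gamma\big(\langle g_k,u_k\rangle-\varepsilon_k\big).\tag{B.1}$$

Add the smoothness bound $f(w_{k+1})-f(w_k)\le\gamma\langle\nabla f(w_k),u_k\rangle+\frac{L\gamma^2}2\|u_k\|^2$. Since

$$\frac2{t_k}-L\gamma-A-\frac{2\lambda}{t_k}=(2-3\eta_2)\Big(\frac1{t_k}-\frac1{\eta_2}\Big)\ge0,$$

we obtain

$$D_k\ge2\varepsilon_k+\frac{2\lambda}{t_k}\|u_k\|^2-2\langle z_k,u_k\rangle.$$

This gives (4.5), because $2\lambda/t_k\ge3$. With $x=u_k/t_k=d_k-g_k$, completing the square gives

$$\begin{aligned}2\lambda\|x\|^2-2\langle z_k,x\rangle-\lambda\|g_k\|^2&=\lambda\|x\|^2-2\langle z_k-\lambda d_k,x\rangle-\lambda\|d_k\|^2\\&\ge-\tfrac1\lambda\big(\|z_k-\lambda d_k\|^2+\lambda^2\|d_k\|^2\big).\end{aligned}$$

Multiplying by $t_k$ and using $\eta_1\le t_k\le\frac23\lambda\le1$ proves (4.6). Finally, (4.7) follows by telescoping, from $P(w_{m+1})\ge P(w_\star)$ and the last bound of Lemma 1. Its first term is nonnegative by (4.5). ∎

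### C. Proof of Lemma 3

For $0\le j\le m$, set

$$\lambda_j=\lambda+\gamma\sum_{i=j}^{m-1}t_i,\qquad F_j(g)=2\varepsilon(w_j,g)+\lambda_j\|g\|^2,\qquad W_j=\frac1{\lambda_j}\inf_gF_j(g).$$

We show that $W_j$ is almost nonincreasing. For $j<m$, (B.1) gives

$$\varepsilon(w_{j+1},g)\le\varepsilon(w_j,g)-\gamma\varepsilon_j+\gamma t_j\langle g_j-g,\,d_j-g_j\rangle.\tag{C.1}$$

Twice the inner product equals $\|g\|^2-\|g_j\|^2+\|d_j\|^2-\|g_j-g-d_j\|^2$. Therefore

$$F_{j+1}(g)\le F_j(g)-\gamma\big(2\varepsilon_j+t_j\|g_j\|^2\big)+\gamma t_j\|d_j\|^2.$$

As $t_j\le\lambda_j$, the bracket is at least $t_jF_j(g_j)/\lambda_j\ge t_jW_j$. Take the infimum over $g$ and divide by $\lambda_{j+1}=\lambda_j-\gamma t_j\ge\gamma\eta_1(m-j+\frac12)$. This gives

$$\eta_1\lambda\,(W_{j+1}-W_j)\le\frac{\eta_1\lambda\gamma t_j}{\lambda_{j+1}}\|d_j\|^2\le\frac{3\eta_2^2\,\|d_j\|^2}{2(m-j)+1}.\tag{C.2}$$

By (C.1), $\varepsilon(w_{k+1},g_k)\le\varepsilon_k$, so $\lambda W_{k+1}\le2\varepsilon_k+\lambda\|g_k\|^2$. At the other end, (4.2) and $\|g-d_m\|^2\le\frac32\|g\|^2+3\|d_m\|^2$ give

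$$\eta_1^2\|\mathcal G_\eta(w_m)\|^2\le\eta_1\lambda W_m+3\eta_2^2\|d_m\|^2.$$

Summing (C.2) over $k<j<m$ joins the two ends. ∎

### D. Proof of Theorem 1

Put $R=\eta_1^2\,\mathbb E\|\mathcal G_\eta(w_m)\|^2$. By (4.5), $3R\le\mathbb ED_m$. If $m=1$, then (4.7) gives $3R\le\Gamma$, and (4.4) finishes the proof.

Let $m\ge2$. By (4.4), it suffices to bound both $(m+1)\eta_1^2a_s$ and $(m+1)R$ by $\Gamma+2\kappa B$.

*The bound on $a_s$.* From (4.3), (4.5), (4.7) and $\eta_2\le\frac23$,

$$\Gamma+2\kappa B\ge\big(2\kappa-\tfrac23\big)(Q+B)\ge7\eta_2^2(Q+B).$$

Both vectors in the definition of $a_s$ have norm at most $\|v_m\|+\|e_m\|$. Also $(m+1)\nu_m\le3\sum_{k=2}^m\nu_k\le3B$. Hence

$$(m+1)a_s\le2(m+1)(\nu_m+Q/m)\le6B+3Q,$$

which is enough.

*The bound on $R$.* Let

$$I_1=\tfrac13\mathbb E\|z_1\|^2,\qquad I_k=\tfrac23\mathbb E\big[\|z_k-\lambda d_k\|^2+\lambda^2\|d_k\|^2\big]\quad(2\le k<m).$$

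Combine Lemma 3 with (4.6) for $k=2,\dots,m-1$, and add $3R\le\mathbb ED_m$ and $0\le\mathbb ED_1+I_1$. By (4.7),

$$(m+1)R\le\Gamma-2\kappa Q+\sum_{k=1}^{m-1}I_k+\eta_2^2T,\qquad T=\sum_{j=3}^m\frac{3(j-2)\,\mathbb E\|d_j\|^2}{2(m-j)+1}.\tag{D.1}$$

Since $z_k-\lambda d_k=(1-\lambda)p_k+\lambda v_k-e_k$, convexity of the squared norm and Lemma 1 give

$$I_k\le\tfrac23\Big(\frac{2Q}m+(2-2\lambda+\lambda^2)\,\mathbb E\|p_k\|^2+(2\lambda+\lambda^2)\nu_k\Big).$$

For $k=1$ this holds without the last term, as $2-2\lambda+\lambda^2\ge1$. Summing, and using $2\lambda+\lambda^2\ge3\lambda^2$ and $\lambda^2=\frac94\eta_2^2$, we get

$$\sum_{k=1}^{m-1}I_k\le\tfrac43(Q+B)+\eta_2^2\big(3-\tfrac92q^2\big)B.\tag{D.2}$$

To bound $T$, use $\mathbb E\|d_j\|^2\le\nu_j/(1-q)$ for $j<m$ and $3\|d_m\|^2\le5\|e_m\|^2+\frac{15}2\|v_m\|^2$. With $N=m-2$,

$$T\le5Q+(1-q^2)JB,\qquad J=\sum_{i=1}^{N-1}\frac{3iq^i}{2(N-i)+1}+\tfrac{15}2(1-q)Nq^N.$$

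We check below that $(1-q^2)J\le\frac52+\frac92q^2$. Then (D.1), (D.2) and $\eta_2\le\frac23$ give the required bound

$$(m+1)R\le\Gamma-2\kappa Q+\big(\tfrac43+\tfrac{11}2\eta_2^2\big)(Q+B)\le\Gamma+2\kappa B.$$

*The bound on $J$.* If $q\le\frac12$, then $Nq^N\le q$, and the sum in $J$ is at most $q/(1-q)^2$. Hence

$$(1-q^2)J\le3q+2\le\tfrac52+\tfrac92q^2.$$

If $q\ge\frac12$, use $\frac3{2(N-i)+1}\le\frac{i+4}{N+3}$ for $i<N$, together with $4(1-q)Nq^N\le\sum_{i\ge N}Nq^i$. These give

$$J\le\frac{15}8\sum_{i\ge1}\frac{i(i+4)}{N+3}\,q^i=\frac{15}8\cdot\frac{q(5-3q)}{(m+1)(1-q)^3}.$$

Since $\xi<1$ and $2\kappa\alpha/\eta_1^2\ge\frac{17}2$, we have $(m+1)(1-q)^2(1+q)\ge\frac{17}2q^2$. Therefore

$$(1-q^2)J\le\frac{15}{68}\,(5-3q)\,\frac{(1+q)^2}q\le\frac{15}{68}\cdot\frac72\cdot\frac92<\frac72<\frac52+\frac92q^2.\qquad∎$$
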